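# SLATER'S MULTIPLIER THEOREM UNDER THE WEAKEST HEREDITARY HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper takes up two questions left by Slater [1]. Let $f=(f_1,\dots,f_k)$ and $g=(g_1,\dots,g_h)$ be continuous on the positive orthant, and call $x$ *feasible* if $f(x)\ge0$. (Inequalities between vectors, strict or not, are meant coordinatewise.) Slater made three assumptions:

- **1°** At each feasible point some $g_j$ is non-negative.
- **2°** $f(x)>0$ for some $x$.
- **3°** If $A\ge0$, $B\ge0$, $C$ is real, and $A\cdot f+C=B\cdot g$ at two points, then $A\cdot f+C\ge B\cdot g$ on the whole segment between them.

He deduced that $u\cdot f\le v\cdot g$ everywhere, for some $u\ge0$ and $v\ge0$ with $\sum v_j=1$. We call such $u,v$ *multipliers*.

His first question was whether 2° can be weakened. The second concerned 3°, which forces every non-negative combination of the $f_i$ to be quasi-concave, whatever $g$ may be. He suggested that a best possible theorem should restrict $f$ and $g$ only relative to each other, and he regarded his own as a partial step toward it.

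Later work has followed three main lines.

The first rests on the convexlike maps of Fan [1]; see Jeyakumar [1] and Frenk and Kassay [1]. It covers continuous systems whose non-negative combinations are quasi-convex (Jeyakumar, Oettli and Natividad [1], Tanaka [1]; a survey is Flores-Bazán, Flores-Bazán and Vera [1]). It still restricts the constraints by themselves, since $-f$ must be convexlike.

The second is topological. It asks for connected level sets (König [1]), unique minimizers (Ricceri [1]), or a continuous choice of minimizers of the Lagrangian (Chandrasekaran, Duff, Rodriguez and Shu [1]).

The third gives conditions equivalent to the existence of multipliers for a given problem (Flores-Bazán and Mastroeni [1], Ruiz Galán [1]). These hold whenever any multiplier theorem applies, but they involve the whole image of the problem or arbitrary finite convex combinations of its points.

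We show that the inequality in 3° is needed only at *one* intermediate point, and only when $g$ takes *different* values at the two ends. For a single objective ($h=1$), the resulting hypothesis places no restriction on $f$ alone or on $g$ alone, apart from continuity. It admits systems that are not convexlike, whose Lagrangians have disconnected level sets and no continuous choice of minimizers.

For every $h$, it is the weakest possible replacement for 3° among hypotheses that are *hereditary*. By this we mean that, like 3°, they survive restriction to convex subsets, addition of constants, and passage to non-negative combinations. At the same time we replace 2° by a relative interior condition familiar from convex programming.

Section 2 proves the theorem and its optimality. Section 3 gives three applications: a version for curves that contains the convexlike multiplier theorem under 2°, an approximate theorem with no hypothesis of type 3°, and the saddle value theorem.

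## 2. The Main Theorem

In this section $X$ is a non-empty convex subset of a real vector space, and $k,h\ge1$. The maps $f:X\to\mathbb R^k$ and $g:X\to\mathbb R^h$ are continuous on every polytope in $X$.

**Theorem 1.** Suppose that 1° holds, together with:

- **2′** There is a feasible point; and if $A\ge0$ and $A\cdot f\le0$ on $X$, then $A\cdot f$ vanishes identically.
- **3′** If $A>0$, $B>0$, $C$ is real, and $A\cdot f+C=B\cdot g$ at two points $x^1,x^2$ with $g(x^1)\ne g(x^2)$, then $A\cdot f+C\ge B\cdot g$ at some point strictly between $x^1$ and $x^2$.

*Assertion:* There are $u\ge0$ and $v\ge0$ with $\sum v_j=1$ such that
$$u\cdot f(x)\le v\cdot g(x)\qquad\text{for all }x\in X.$$

Plainly 2° implies 2′ and 3° implies 3′. We comment on the new hypotheses before turning to the lemmas.

It helps to restate 3′. Let $\varphi$ map a convex set into $\mathbb R^m$. A pair of distinct points is an *arch* of $\varphi$ if, for some $\lambda>0$, the function $\lambda\cdot\varphi$ has equal values at the two points and strictly larger values everywhere between them. A coordinate of $\varphi$ is *balanced* if it has equal values at the two ends of every arch.

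For $\varphi=(-f,g)$, Slater's 3° forbids arches altogether. Hypothesis 3′ says exactly that the coordinates $g_j$ are balanced. Arches may be of any height, and the constraints may change across them. Three examples show what this allows.

**(1) Neither side is restricted alone.** Let $r:X\to\mathbb R$ be any continuous function. Put $f_i=F_i(r)$ and $g_j=G_j(r)$, where the $F_i$ are concave, the $G_j$ are convex, and all are continuous. If $g(x^1)\neq g(x^2)$, then $r$ takes the mean of its two end values at an intermediate point, and 3′ holds at that point.

Thus every $f$ occurs when $k=1$, and every $g$ occurs when $h=1$. For any $k$, every $f$ satisfies 3′ with a constant $g$.

The same argument works when $r$ is the plane-filling curve of Paszkiewicz [1], which maps every interval onto a convex set. We therefore cannot rely on any piecewise monotonicity in the proof.

**(2) A system that is not convexlike.** A map $\varphi$ is *convexlike* on a set if every convex combination of two of its values there is $\ge$ one of its values there. By induction the same then holds for all finite convex combinations.

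On $X=[0,3]$ let $(f_1,f_2,g)$ be affine between consecutive integers, with the values
$$(1,-1,1),\quad(0,0,0),\quad(-1,0,0),\quad(-1,1,0)$$
at $0,1,2,3$. At these points $L=Bg-A\cdot f$ equals $B-A_1+A_2,\ 0,\ A_1,\ A_1-A_2$.

An arch $x^1<x^2$ with $g(x^1)\ne g(x^2)$ would have $x^1<1<x^2$ and $L(x^2)=L(x^1)<0$. But $L(x^1)<0$ gives $A_1>A_2$, and then $L\ge0$ on $[1,3]$. So 3′ holds.

No point has $f\ge(-\frac12,\frac12)$, the mean of $f(1)$ and $f(3)$, so even $-f$ is not convexlike. Moreover, as $A_2$ increases through $A_1$, the minimizer of $L$ jumps from $1$ to $3$. The translate $(f_1-\frac12,\ f_2+1,\ g-\frac12)$ has the same features and satisfies 1° and 2°.

**(3) Approximate balance is not enough.** Let $\Lambda$ be the broken line from $(-1,3)$ through $(-1,-1)$ to $(3,-1)$. Take $X=[0,1]$, an integer $N\ge3$, and $g(x)=1/N-x$. On $[0,1/N]$ let $f$ move linearly from $(\frac12,\frac12)$ to an end of $\Lambda$. On each later interval of length $1/N$ let it traverse $\Lambda$, in alternating directions. Then 1° and 2° hold.

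On each of these later intervals $A\cdot f$ attains its maximum over $X$. Since $g$ decreases, every arch has length at most $2/N$, so $g$ changes by at most $2/N$ across it. Now average over the two ends of the last interval. This gives $\max(u\cdot f-g)\ge1-2/N$ for every $u\ge0$. Hence the error need not tend to zero with the change of $g$ across arches.

As for 2′, its second half is the dual form of the usual relative interior condition, applied to the convex hull of $f(X)$; compare Rockafellar [1]. When $k=h=1$ it cannot be weakened for any $f$ that has a feasible point. Indeed, if it fails, then $f\le0$ and $f$ takes all sufficiently small negative values. The function $g=-\sqrt{-f}$ satisfies 1°, and it satisfies 3′ by example (1). Yet $uf\le g$ is impossible.

We now prove Theorem 1. Lemmas 1 and 2 locate arches. Lemmas 3 to 7 treat a single curve, and Lemma 8 passes from curves to the whole set. The descent to a face in Lemma 2 is in the spirit of the top-sets of Kuiper [1], and Lemma 8 uses a step of the kind introduced by Frank and Wolfe [1].

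*Notation:* $P$ is the non-negative orthant of $\mathbb R^m$. A point $a$ of a set $D\subset\mathbb R^m$ is *minimal* if no other point of $D$ is $\le a$. In a compact set every point lies above a minimal one, as is seen by minimizing the sum of the coordinates.

In Lemmas 1 and 2, $\varphi:X\to\mathbb R^m$ is any map continuous on polytopes. Distinct points $x^1,x^2$ form a *weak arch* if no convex combination of values of $\varphi$ strictly between them is $\le$ a point of the chord $[\varphi(x^1),\varphi(x^2)]$. In particular, a pair that satisfies the definition of an arch with some $\lambda\ge0$ is a weak arch.

**Lemma 1.** Every weak arch is a limit of arches lying on the same segment. Hence a balanced coordinate has equal values at the ends of a weak arch.

*Proof:* Parametrize the segment by $[0,1]$, and let $0<\delta<\frac12$. The closed convex set $\operatorname{conv}\varphi([\delta,1-\delta])+P$ misses the chord. So there are $\lambda\ge0$ and $C$ with $\lambda\cdot\varphi<C$ at $0$ and $1$, and $\lambda\cdot\varphi>C$ on $[\delta,1-\delta]$. By compactness we may perturb $\lambda$ so that $\lambda>0$. The ends of the component of $\{\lambda\cdot\varphi>C\}$ containing $[\delta,1-\delta]$ form an arch. q.e.d.

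**Lemma 2.** Let $K\subset X$ be a polytope. Let $a$ be a minimal point of $\operatorname{conv}\varphi(K)$ that is not in $\varphi(K)$.

*Assertion:* There are $x^0,\dots,x^N\in K$, with $N\ge1$, such that:

- $a$ is a convex combination of the $\varphi(x^l)$;
- each $\varphi(x^l)$ is minimal in $\operatorname{conv}\varphi(K)$;
- for $l\ge1$, the pair $x^0,x^l$ is a weak arch and $\varphi(x^l)\ne\varphi(x^0)$.

*Proof:* Consider the compact convex sets $K'\subset K$ with $a\in\operatorname{conv}\varphi(K')$. For each of them, the representations of $a$ by $m+1$ points of $K'$ and $m+1$ weights form a compact set, non-empty by Carathéodory's theorem. So the family is closed under intersections of chains. By Zorn's lemma we may take $K'$ minimal under inclusion.

Let $\Phi$ be the face of $\operatorname{conv}\varphi(K')$ that has $a$ in its relative interior. The set $E=K'\cap\varphi^{-1}(\Phi)$ is compact, and $\Phi=\operatorname{conv}\varphi(E)$. Every point of $\Phi$ occurs with positive weight in some convex combination of points of $\Phi$ equal to $a$. Hence every point of $\Phi$ is minimal in $\operatorname{conv}\varphi(K)$.

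Finitely many points of $E$ represent $a$, and by the choice of $K'$ their convex hull is $K'$. So $E$ contains an extreme point $x^0$ of $K'$. Put
$$b=\varphi(x^0),\qquad E'=E\setminus\{x^0\},\qquad \Phi'=\operatorname{conv}\varphi(E').$$
Since $a\ne b$, the set $E'$ is non-empty. The convex hull of finitely many points of $E'$ misses $x^0$, so the choice of $K'$ gives $a\notin\Phi'$.

It follows that $b$ is not in the closure of $\Phi'$. Otherwise that closure would be $\Phi$, and the convex set $\Phi'$ would contain the relative interior of $\Phi$, hence $a$. By continuity $x^0$ is isolated in $E$, so $E'$ and $\Phi'$ are compact.

The convex cone $\Gamma$ generated by $\varphi(E')-b$ is therefore closed and pointed, and $\Phi\subset b+\Gamma$. Write $a-b$ as a sum of non-zero vectors on extreme rays $R_1,\dots,R_N$ of $\Gamma$. Each $R_l$ contains a generator $\varphi(y^l)-b$ with $y^l\in E'$. Let $x^l$ be the point nearest to $x^0$ in the compact set
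$$[x^0,y^l]\cap E'\cap\varphi^{-1}(b+R_l).$$

The set $\Psi_l=\Phi\cap(b+R_l)$ is a face of $\operatorname{conv}\varphi(K')$. It contains the chord $[b,\varphi(x^l)]$, but no value of $\varphi$ taken strictly between $x^0$ and $x^l$. Being a face, it contains no convex combination of such values. Since its points are minimal, $x^0,x^l$ is a weak arch.

Finally, $a-b=\sum t_l(\varphi(x^l)-b)$ with all $t_l>0$, and it remains to show that $T=\sum t_l\le1$. The point $b+(a-b)/T$ lies in $\Phi'$. Also $a\in[b,c]$ for some $c\in\Phi'$. If $T>1$, then $a$ lies between these two points of $\Phi'$, contradicting $a\notin\Phi'$. q.e.d.

**Corollary.** Let $\omega\in P$, and suppose $|\varphi_i(x^1)-\varphi_i(x^2)|\le\omega_i$ for every arch and every $i$. Then for each $a\in\operatorname{conv}\varphi(X)$ there is $x\in X$ with $\varphi(x)\le a+\omega$.

*Proof:* Choose a polytope $K$ with $a\in\operatorname{conv}\varphi(K)$, and lower $a$ to a minimal point of this set. If now $a\in\varphi(K)$, we are done. Otherwise take $x=x^0$ from Lemma 2. Lemma 1 gives $\varphi(x^0)\le\varphi(x^l)+\omega$ for all $l$, and we average. q.e.d.

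*Notation:* In Lemmas 3 to 7, $\gamma$ is a continuous map from a compact interval $J$ into $\mathbb R^m$, and one fixed coordinate $q=\gamma_j$ is balanced.

**Lemma 3.**

(a) For every $\lambda\ge0$, the plane curve $(\lambda\cdot\gamma,\ q)$ is convexlike on every subinterval.

(b) If a curve is convexlike on every subinterval, all its coordinates are balanced.

*Proof:* (a) An arch of the plane curve is a weak arch of $\gamma$. So $q$ agrees at its ends, and then so does $\lambda\cdot\gamma$. Apply the corollary on the subinterval, with $\omega=0$.

(b) On the closed interval spanned by an arch, some value of the curve is $\le$ the mean of the two end values. Apply the positive linear form that defines the arch. We find that this value is taken at an end and equals the mean. So the end values coincide. q.e.d.

**Lemma 4.** Let $q(w)<q(s)$. If $w>s$, put $s'=\inf\{r\in[s,w]:q(r)<q(s)\}$. If $w<s$, define $s'$ symmetrically.

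*Assertion:* $\gamma(s')\le\gamma(s)$.

*Proof:* Say $w>s$, and fix $i$. Take $r>s'$ with $q(r)<q(s)$. By Lemma 3 there is $r'\in[s,r]$ with
$$q(r')\le\tfrac12\big(q(s)+q(r)\big),\qquad \gamma_i(r')\le\tfrac12\big(\gamma_i(s)+\gamma_i(r)\big).$$
The first inequality forces $r'\in[s',r]$. Letting $r$ tend to $s'$ in the second gives $\gamma_i(s')\le\gamma_i(s)$. q.e.d.

The next lemma is the central one. It transfers balance from $q$ to the other coordinates.

**Lemma 5.** Let $s<t$ be an arch of $\gamma$, and put $c=q(s)=q(t)$. Suppose that $q<c$ somewhere in $(s,t)$.

*Assertion:* $\gamma(s)=\gamma(t)$.

*Proof:* Let $\lambda>0$ define the arch, and put $L=\lambda\cdot\gamma-\lambda\cdot\gamma(s)$. Thus $L$ vanishes at $s$ and $t$ and is positive between them. Apply Lemma 4 with $w\in(s,t)$. It gives $L(s')\le0$, so $s'=s$. Hence $q<c$ at points of $(s,t)$ arbitrarily near $s$. The same holds near $t$.

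Suppose $\gamma_i(s)\ne\gamma_i(t)$. Let $p$ be the affine function of $\gamma_i$ with $p(s)=-2$ and $p(t)=2$. Choose $s<s_1<t_1<t$ so that $p\le-1$ on $[s,s_1]$ and $p\ge1$ on $[t_1,t]$. Let $M$ be the maximum of $|p|$ on $[s,t]$. Choose $\varepsilon>0$ so small that:

- $L>(2M+1)\varepsilon$ on $[s_1,t_1]$;
- for $|\sigma|\le\varepsilon$, the function $L+\sigma p$ is a constant plus a positive combination of the coordinates of $\gamma$.

Next choose $s_2\in(s,s_1)$ and $t_2\in(t_1,t)$ at which $q<c$ and $L<\varepsilon$. Put
$$c_0=\max\{q(s_2),q(t_2)\},\qquad G=\max\{q-c_0,\,0\}.$$
Then $G(s_2)=G(t_2)=0$ and $G(t)>0$. For $|\sigma|\le\varepsilon$ and $\nu\ge0$ define
$$H_{\sigma,\nu}=L+\sigma p+\nu G.$$

By Lemma 3(a), $(L+\sigma p,\ q)$ is convexlike on every subinterval. So is $(L+\sigma p,\ G)$, because $G$ is a convex non-decreasing function of $q$. By Lemma 3(b), $G$ is a balanced coordinate of this last curve.

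Fix $\tau\in[t_2,t]$, and let
$$m_1(\sigma,\nu)=\min_{[s,s_1]}H_{\sigma,\nu},\qquad m_2(\sigma,\nu)=\min_{[t_1,\tau]}H_{\sigma,\nu}.$$
Both functions are Lipschitz. Evaluating at $s_2$ and $t_2$ shows that
$$m_1,\ m_2<(M+1)\varepsilon<\min_{[s_1,t_1]}H_{\sigma,\nu}.\tag{1}$$

At $\sigma=0$ both $m_1$ and $m_2$ lie in $[0,\varepsilon)$. Increasing $\sigma$ by $\delta$ increases $m_2-m_1$ by at least $2\delta$. So for each $\nu$ there is exactly one $\sigma(\nu)\in(-\varepsilon,\varepsilon)$ at which $m_1=m_2$. Both $\sigma(\nu)$ and the common value $\mu(\nu)$ are Lipschitz in $\nu$.

*We claim that $\sigma(\nu)$ is constant.* Let $\nu>0$ be a point where $\sigma$ and $\mu$ are differentiable. Let $r_1$ be the last minimizer of $H_{\sigma(\nu),\nu}$ in $[s,s_1]$, and let $r_2$ be the first in $[t_1,\tau]$. By (1), they form an arch of $(L+\sigma(\nu)p,\ G)$, with weights $(1,\nu)$. Therefore $G(r_1)=G(r_2)$.

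For $l=1,2$, the function $z\mapsto H_{\sigma(z),z}(r_l)-\mu(z)$ is non-negative and vanishes at $z=\nu$. Its derivative there is zero, so
$$\mu'(\nu)=\sigma'(\nu)\,p(r_l)+G(r_l),\qquad l=1,2.$$
Since $p(r_1)\ne p(r_2)$, subtraction gives $\sigma'(\nu)=0$. This holds almost everywhere, and the claim follows. Call the constant $\sigma_\tau$.

For $\tau=t$ we have $m_1(0,0)=m_2(0,0)=0$, so $\sigma_t=0$.

Now take $\tau\in(t_2,t)$ with $G>0$ on $[\tau,t]$. For large $\nu$ we have $H_{0,\nu}>\varepsilon$ on $[\tau,t]$, so $m_2(0,\nu)$ is the same for $\tau$ as for $t$. Hence $\sigma_\tau=0$ also. Returning to $\nu=0$, we obtain
$$\min_{[t_1,\tau]}L=\min_{[s,s_1]}L=0.$$
This is impossible, since $L>0$ on $(s,t)$. q.e.d.

**Lemma 6.** Let $a$ be a minimal point of $\operatorname{conv}\gamma(J)$ with $a_j>\min_Jq$.

*Assertion:* $a\in\gamma(J)$.

*Proof:* Suppose not, and apply Lemma 2. By Lemma 1, $q$ has the same value at all the points obtained, and this value must be $a_j$. So there is a weak arch $s<t$ with $q(s)=q(t)=a_j$, such that $\gamma(s)$ and $\gamma(t)$ are distinct minimal points.

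Approximate it by arches $s_n<t_n$. For large $n$ we have $\gamma(s_n)\neq\gamma(t_n)$, so Lemma 5 gives $q\ge q(s_n)$ on $[s_n,t_n]$. In the limit, $q\ge a_j$ on $[s,t]$.

Take $w\in J$ with $q(w)<a_j$. It lies outside $[s,t]$, and Lemma 4 produces the same point $s'$ whether we start from $s$ or from $t$. Thus $\gamma(s')\le\gamma(s)$ and $\gamma(s')\le\gamma(t)$. Minimality gives $\gamma(s)=\gamma(s')=\gamma(t)$, a contradiction. q.e.d.

**Lemma 7.** Let $J=[0,1]$. Let $W\subset\mathbb R^m$ be closed and convex, with $W-P=W$ and $\gamma(0)\in W$.

*Assertion:* For each $a\in W\cap\operatorname{conv}\gamma(J)$ there is $r\in J$ with $\gamma(r)\in W$ and $q(r)\le a_j$.

*Proof:* It suffices to treat $W+(\varepsilon,\dots,\varepsilon)$ for each $\varepsilon>0$, since $J$ is compact. So we may assume that $W$ contains a ball of radius $\delta>0$ about $\gamma(0)$. Put
$$D_t=\operatorname{conv}\gamma([0,t]),\qquad d(t)=\min\{b_j:b\in W\cap D_t\},\qquad \pi=\min\{q(r):\gamma(r)\in W\}.$$

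The function $d$ is non-increasing, and $d(0)\ge\pi$. It is also continuous. Indeed, let $b\in W\cap D_t$ and $0<\theta<1$. The ball of radius $\theta\delta$ about $(1-\theta)b+\theta\gamma(0)$ lies in $W$. It meets $D_{t'}$ when $|t-t'|$ is small, uniformly in $t$ and $b$. Hence $d(t')\le d(t)+O(\theta)$, and the roles of $t$ and $t'$ can be exchanged.

The minimum defining $d(t)$ is attained at a minimal point of $D_t$, because $W-P=W$. If $d(t)<\pi$, that point is not on the curve. Lemma 6 therefore gives
$$d(t)=\min_{[0,t]}q\qquad\text{whenever }d(t)<\pi.\tag{2}$$

Suppose $d(1)<\pi$, and let $t>0$ be the first time at which $d(t)=d(1)$. For $t'<t$ close to $t$ we have $d(t)<d(t')<\pi$. By (2), $q$ attains its minimum $d(t)$ over $[0,t]$ only at $t$. So $\gamma(t)$ is the only point of $D_t$ with $j$-th coordinate $d(t)$. It follows that $\gamma(t)\in W$ and $q(t)<\pi$, a contradiction.

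Thus $\pi\le d(1)\le a_j$. q.e.d.

**Lemma 8.** Let $Y\subset\mathbb R^m$ and $2\le j\le m$. Suppose that:

- any two points of $Y$ are joined by a continuous curve in $Y$ whose $j$-th coordinate is balanced;
- some $y^0\in Y$ has its first $j-1$ coordinates negative;
- some $a\in\operatorname{conv}Y$ has its first $j$ coordinates negative.

*Assertion:* Some point of $Y$ has its first $j$ coordinates negative.

*Proof:* Write $\bar y=(y_1,\dots,y_{j-1})$. The set $Y_-=\{y\in Y:y_j<0\}$ is non-empty, since $a_j<0$.

We first show that some convex combination $b$ of points $y^1,\dots,y^N\in Y_-$ has $\bar b<0$. Otherwise separation gives a non-zero $\lambda\ge0$ with $\lambda\cdot\bar y\ge0$ on $Y_-$. By Lemma 3(a), the map $y\mapsto(\lambda\cdot\bar y,\ y_j)$ is convexlike on $Y$. So some $y\in Y$ has $\lambda\cdot\bar y\le\lambda\cdot\bar a<0$ and $y_j\le a_j<0$, a contradiction.

Choose a closed solid ellipsoid $E$ in the open negative orthant of $\mathbb R^{j-1}$, with $\bar y^0$ and $\bar b$ in its interior. Put
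$$W=\{y\in\mathbb R^m:\bar y\le e\text{ for some }e\in E\},\qquad \pi=\inf\{y_j:y\in Y\cap W\}.$$
The set $W$ is closed and convex, contains $y^0$, and satisfies $W-P=W$. It suffices to prove $\pi<0$, so we may suppose $\pi$ finite. Choose $z^n\in Y$ and $e^n\in E$ with
$$\bar z^n\le e^n,\qquad z^n_j\to\pi,\qquad e^n\to e\in E.$$

There are $l\geq 1$ and $\theta\in(0,1)$ such that $(1-\theta)e+\theta\bar y^l$ is interior to $E$. This is clear if $e$ is interior. If $e$ is on the boundary, let $\xi$ be the outer normal there. Then $\xi\cdot(\bar b-e)<0$, so $\xi\cdot(\bar y^l-e)<0$ for some $l\ge1$. As $E$ is smooth, this direction enters its interior.

For large $n$ it follows that $(1-\theta)z^n+\theta y^l\in W$. Lemma 7, applied to the given curve from $z^n$ to $y^l$, yields
$$\pi\le(1-\theta)z^n_j+\theta y^l_j.$$
In the limit, $\pi\le y^l_j<0$. q.e.d.

From now on $\varphi=(-f,g)$ and $m=k+h$. Call $a\in\operatorname{conv}\varphi(X)$ an *obstruction* if $a_i\le0$ for $i\le k$ and $a_i<0$ for $i>k$. The last lemma is a standard separation argument, valid for arbitrary functions on an arbitrary set.

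**Lemma 9.** If 2′ holds and there is no obstruction, multipliers exist.

*Proof:* We use Theorem 20.2 of Rockafellar [1]: if a non-empty polyhedral convex set in $\mathbb R^m$ misses the relative interior of a non-empty convex set $S$, then some hyperplane separates the two sets and does not contain $S$.

The set $S=\operatorname{conv}\varphi(X)+\big(\{0\}^k\times(0,\infty)^h\big)$ misses $-P$. We obtain $(u,v)\ge0$ whose linear form is non-negative on $S$ and positive somewhere on $S$. Hence $u\cdot f\le v\cdot g$ on $X$.

If $v=0$, then $u\cdot f$ is non-positive everywhere and negative somewhere, contrary to 2′. So we may normalize $\sum v_j=1$. q.e.d.

*Proof of Theorem 1:* Suppose $a$ is an obstruction. Choose $\eta>0$ with $a_i<-\eta$ for all $i>k$. Choose a polytope $K\subset X$ that contains a feasible point and has $a\in\operatorname{conv}\varphi(K)$. For $\varepsilon>0$, let $Y$ be the image of $K$ under
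$$(-f_1-\varepsilon,\ \dots,\ -f_k-\varepsilon,\ g_1+\eta,\ \dots,\ g_h+\eta).$$

By 3′, the images of segments are curves whose last $h$ coordinates are balanced. The feasible point gives a point of $Y$ whose first $k$ coordinates are negative. The obstruction gives a point of $\operatorname{conv}Y$ with all coordinates negative.

Apply Lemma 8 successively for $j=k+1,\dots,m$. We obtain $x_\varepsilon\in K$ at which all $f_i>-\varepsilon$ and all $g_j<-\eta$. A limit point of the $x_\varepsilon$ as $\varepsilon\to0$ violates 1°. So there is no obstruction, and Lemma 9 applies. q.e.d.

We now make precise the sense in which 3′ is best possible. A *derived system* consists of:

- a non-empty convex subset of $X$;
- finitely many constraints of the form $A\cdot f+\text{const}$, with $A\ge0$;
- finitely many objectives of the form $B\cdot g+\text{const}$, with $B\ge0$.

A property of systems is *hereditary* if it passes to all derived systems. Slater's 3° is hereditary. A system *obeys the multiplier rule* if it has multipliers or fails one of 1° and 2°.

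**Theorem 2.** The following are equivalent.

(a) The system $(f,g)$ satisfies 3′.

(b) Every derived system obeys the multiplier rule.

(c) On each segment in $X$, every system with one constraint $A\cdot f+c_0$, where $A>0$, and with objectives $g_j+c_j$ obeys the multiplier rule.

Moreover, 3′ is hereditary. Every hereditary property that can replace 3° in Slater's theorem for continuous functions on convex sets implies 3′.

*Proof:* An arch of a derived system is a weak arch of $\varphi$. Under (a), Lemma 1 shows that $g$ agrees at its ends, and then so do the derived objectives. Thus 3′ is hereditary, and Theorem 1 gives (b). Clearly (b) implies (c).

Suppose (a) fails. Take an arch $x^1,x^2$, with weights $(A,B)>0$, such that $g(x^1)\ne g(x^2)$. Put $F=A\cdot f$, and let $F^*$ and $g^*$ be the means of the end values of $F$ and $g$.

No point of the segment has both $F\ge F^*$ and $g\le g^*$. At such a point $B\cdot g-F$ would be at most its end value. So the point would be an end with $g=g^*$, which is impossible.

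By compactness there is $\varepsilon>0$ such that no point of the segment has $F\ge F^*-\varepsilon$ and all $g_j\le g_j^*+\varepsilon$. Consider the constraint $F-F^*+\varepsilon$ and the objectives $g_j-g_j^*-\varepsilon$. They satisfy 1° on the segment, and 2° holds at one of its ends. A multiplier inequality, averaged over the two ends, would read $u\varepsilon\le-\varepsilon$. So (c) fails.

Finally, a hereditary property that suffices for the multiplier rule implies (b), and hence (a). q.e.d.

Two remarks follow from this.

First, an arch of $g$ alone is a weak arch of $\varphi$, so 3′ makes $g$ agree at its ends. For $h=1$ this says nothing. For $h\ge2$ it is a restriction on $g$ alone, and Theorem 2 shows that no hereditary hypothesis can avoid it.

Second, the implication from (c) to (b) passes from one constraint to any number of constraints. It matters here that all segments are tested. Quadratic functions on $\mathbb R^n$, with one objective, obey the multiplier rule for one constraint but need not obey it for two; see Pólik and Terlaky [1].

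## 3. Applications

Under Slater's 2° the proof needs neither compactness nor straight segments.

**Theorem 3.** Let $f,g$ be arbitrary functions on an arbitrary set $X$, satisfying 1° and 2°. Suppose there is a set $Y$ with
$$\varphi(X)\subset Y\subset\overline{\varphi(X)+P},$$
any two points of which are joined by a continuous curve in $Y$ whose last $h$ coordinates are balanced.

*Assertion:* Multipliers exist.

*Proof:* Suppose there is an obstruction. Mix it with a small weight of $\varphi(x^0)$, where $f(x^0)>0$. This gives a point of $\operatorname{conv}Y$ with all coordinates negative. Repeated use of Lemma 8 gives $y\in Y$ with $y<0$. Then $\varphi(x)<0$ for some $x$, contrary to 1°. Now apply Lemma 9. q.e.d.

An affinely parametrized segment in $\mathbb R^m$ has no arches. So Theorem 3 contains the known multiplier theorem, under 2°, for systems with $\overline{\varphi(X)+P}$ convex, and in particular for convexlike systems. Example (2) shows that the inclusion is strict.

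We return to the standing assumptions of Section 2 and drop 3′ entirely. By example (3), a bound on the change of $g$ across arches is not enough for an approximate theorem. A bound on the changes of both $f$ and $g$ is enough.

**Theorem 4.** Let $\alpha\ge0$ and $\beta\ge0$ be vectors such that, for every arch $x^1,x^2$ of $\varphi$ and all $i,j$,
$$|f_i(x^1)-f_i(x^2)|\le\alpha_i,\qquad |g_j(x^1)-g_j(x^2)|\le\beta_j.$$
Suppose that 2′ holds, and that some $g_j(x)\ge0$ whenever $f(x)\ge-\alpha$.

*Assertion:* There are $u\ge0$ and $v\ge0$ with $\sum v_j=1$ such that
$$u\cdot f(x)\le v\cdot g(x)+v\cdot\beta\qquad\text{for all }x\in X.$$
The coefficient $1$ of $v\cdot\beta$ cannot be replaced by a smaller constant valid for all $h$.

*Proof:* An obstruction for the system $(f,\ g+\beta)$ would give, by the corollary to Lemma 2, a point with $f\ge-\alpha$ and $g<0$. So there is none, and Lemma 9 applies.

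For the last statement, let $X$ be the standard simplex in $\mathbb R^h$, and put
$$f\equiv1,\qquad g_j(x)=\frac{x_j}{\max_l x_l}-1.$$
The hypotheses hold with $\alpha=0$ and all $\beta_j=1$. At the $j$-th vertex $v\cdot g=v_j-1$, and some $v_j\le1/h$. So the coefficient must be at least $1-1/h$. q.e.d.

No factor depending on $k$, $h$ or the dimension of $X$ appears in Theorem 4. Unlike the duality gap estimates of Aubin and Ekeland [1] and of Bi and Tang [1], it is not built on a separable structure. On the other hand, it needs the tolerance $\alpha$ in the constraints.

Lastly, Slater's saddle value theorem carries over. Call a feasible point $x^0$ *optimal* if no feasible $x$ has $g(x)<g(x^0)$.

**Theorem 5.** Let $f,g$ satisfy 2′ and 3′, and let $x^0$ be feasible.

*Assertion:* $x^0$ is optimal if and only if there are $u^0\ge0$ and $v^0\ge0$, with $\sum v^0_j=1$, such that $\psi(x,u)=v^0\cdot g(x)-u\cdot f(x)$ satisfies
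$$\psi(x^0,u)\le\psi(x^0,u^0)\le\psi(x,u^0)\qquad\text{for all }x\in X,\ u\ge0.$$

*Proof:* If $x^0$ is optimal, Theorem 1 applies to $f$ and $g-g(x^0)$. It gives
$$u^0\cdot f(x)\le v^0\cdot\big(g(x)-g(x^0)\big)\qquad\text{for all }x\in X.$$
At $x=x^0$ this forces $u^0\cdot f(x^0)=0$, and both saddle inequalities follow.

Conversely, put $u=0$ in the saddle inequalities. For feasible $x$ we get $v^0\cdot g(x^0)\le\psi(x,u^0)\le v^0\cdot g(x)$, which excludes $g(x)<g(x^0)$. q.e.d.
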